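# A Regime Map for Misspecified Probit and Logit with Heavy-Tailed Covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ji, Liu, Wang, and Xing (2026) test the thin-tailed error of probit and logit through a conditional extreme value index $\gamma$. We ask what the two estimators do under the alternative of that test. With power-law tails, bounded controls, and a sign condition, and apart from boundary cases, the answer is determined by $\gamma$ and the covariate index $\lambda$. If several covariates are jointly heavy-tailed along the choice boundary and $\lambda>1/2$, probit consistently estimates their coefficient ratios under an unknown link, without linear conditional means or exogeneity. We derive the rate, which can exceed root-$n$, and a Poisson limit law. If $\gamma>1/2$, the coefficients themselves tend to zero, and with a single heavy-tailed covariate its robust $t$ statistic stays bounded in probability. For logit both thresholds double.

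**KEYWORDS:** Binary choice; misspecification; slope consistency; extreme value theory.

## 1. Introduction

Probit and logit are routinely fitted by researchers who do not believe the link. Two results support the practice. The estimator is root-$n$ normal around a pseudo-true value (White, 1982), and its slopes are proportional to the true ones if the covariates have linear conditional means given the index (Ruud, 1983). Both results require moments.

Ji, Liu, Wang, and Xing (2026), henceforth JLWX, study a setting in which those moments may fail. A covariate has extreme value index $\lambda$ and the latent error has index $\xi$. They show that the covariate has index $\gamma=\lambda\xi/(\lambda+\xi)$ among observations with $Y_i=0$, and they test $\gamma=0$. They also map $(\lambda,\gamma)$ into the rate of the special regressor estimator. This paper gives the corresponding map for probit and logit, the estimators that the test is meant to diagnose.

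The mechanism can be seen in the model $Y_i=I(X_i'\delta\ge\varepsilon_i)$. An observation whose fitted index $t$ has the wrong sign costs about $|t|^p/p$ in log likelihood, with $p=2$ for probit and $p=1$ for logit. A wrong direction misclassifies a cone of covariate values, so its mistakes inherit the index $\lambda$. The true direction errs only when the error outweighs the index, so its mistakes have the smaller index $\gamma$. When $p\gamma<1<p\lambda$, the true direction is the only one with finite expected loss. When $p\gamma>1$, no direction has finite expected loss and the slopes are driven to zero.

Our main result, Theorem 2, shows that the direction is recovered in both cases. It requires joint heavy tails along the boundary $x'\delta=0$, a uniform bound on the conditional error tail, bounded controls, and a sign condition when $\lambda<1$. For $p\gamma>1$ it also requires an exact power tail for the error and $\lambda\neq1$, and the law of the controls must stabilize in the tail if $\lambda>1$. The error in the coefficient ratios is then $O_p(n^{-r})$, where

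$$
r=\frac{p\lambda-\max\{1,p\gamma\}}{p\lambda+p-1}. \tag{1}
$$

The normalized error converges to the minimizer of a convex function built from a Poisson process of hyperplanes, and we characterize when this limit is nonzero. For example, with $\lambda=2$ and Cauchy errors, the probit slopes vanish at the rate $n^{-2/9}$ while their ratios converge to the truth at the rate $n^{-8/15}$. The threshold $p\lambda=1$ cannot be lowered.

For one heavy-tailed covariate, Theorem 1 separates a normal regime, a stable regime, and a regime in which the slope collapses. In the last, Theorem 3 shows that the conventional $t$ statistic diverges while the robust one has a proper limit law. The tail estimates that JLWX report for firm innovation place probit in this regime.

*Related literature.* Slope consistency under a wrong link goes back to Ruud (1983) and Li and Duan (1989). Chang, Park, and Yan (2025) give a complete proof under linear conditional means, an error that depends on the covariates only through the index, and an expected log likelihood that is finite everywhere. Ruud (1986) obtains linearity by reweighting. Theorem 2 uses none of these conditions and no weights. It is a form of identification at infinity, which is usually associated with slow rates (Khan and Tamer, 2010). Park and Phillips (2000) find different rates for direction and scale in a correctly specified model with integrated regressors.

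Croux, Flandre, and Haesbroeck (2002) show that outliers added to a fixed sample can drive logit slopes to zero. We give the rate and limit law when random sampling produces this effect. Sasaki and Wang (2023) test whether scores have finite moments, and Egger, Ji, and Wang (2026) obtain stable limits for gravity regressions. Parts (a) and (b) of Theorem 1 are of this familiar type and are included to complete the map.

Our proofs combine Poisson limits with convexity, following Davis, Knight, and Liu (1992). The self-normalized law in Theorem 3 is that of Logan et al. (1973). The relation between $\gamma$, $\lambda$, and $\xi$ appears in Liu and Wang (2025) and in JLWX.

*Organization.* Section 2 gives the assumptions and the probability limit. Section 3 derives rates and limit laws, and Section 4 treats $t$ statistics. Section 5 returns to the application of JLWX, and Section 6 concludes. All proofs are in the Appendix.

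*Notation.* We write $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and $|\cdot|$ for the Euclidean norm. The $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit Poisson process. We set $a=1/\xi$, $b=1/\lambda$, and $\kappa=\min(1,b)$, so that $\gamma=1/(a+b)$.

## 2. The Estimators and Their Limits

### 2.1. Preliminaries and Assumptions

Consider

$$
Y_i=I(X_i'\delta+Z_i'\zeta-\varepsilon_i\ge0),
$$

where $X_i\in\mathbb R^d$ is heavy-tailed, $\delta_1=1$, and $Z_i$ contains an intercept and controls. Let $U_i=X_i'\delta$ and let $V_i$ collect the last $d-1$ coordinates of $X_i$. Both estimators are linearly equivariant, so from now on we take $X_i=(U_i,V_i')'$ and write $x=(u,v')'$. Subscripts $U$ and $V$ denote the matching blocks of any vector. When $d=1$ there is no $V_i$.

Let $G$ be the logistic distribution function ($p=1$) or the standard normal one ($p=2$). Put $\ell=-\log G$, $\psi=-\ell'$, and $D_i=2Y_i-1$. The estimator $(\hat s,\hat w,\hat\eta)$ minimizes

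$$
L_n(s,w,\eta)=\sum_{i=1}^n\ell\{D_i(sU_i+w'V_i+\eta'Z_i)\}.
$$

In the original coordinates, $\hat s$ is the first fitted slope $\hat\beta_1$, and $\hat\theta=\hat w/\hat s$ is the vector of errors $\hat\beta_j/\hat\beta_1-\delta_j$, $j\ge2$. Write $L=\mathbb E L_1$. Let $\eta_0$ minimize $L(0,0,\eta)$, so that it is the limit of the fit that omits $X_i$.

Call observation $i$ a *reversal* if $D_iU_i<0$, and define

$$
B_i=I(D_iU_i<0),\qquad M_i=B_i|U_i|,\qquad q(x)=\mathbb P(B_i=1\mid X_i=x).
$$

For one positive covariate, $q$ is the choice probability studied by JLWX, and the largest $M_i$ are the order statistics that enter their test.

**Assumption 1 (Tail Bounds).**

(i) The sample is i.i.d., $Z_i$ is bounded, and $\mathbb P\{D(sU+w'V+\eta'Z)<0\}>0$ for every $(s,w,\eta)\ne0$.

(ii) For some $b>0$, $X_i$ has a density $f(x)\le C(1+|x|)^{-d-b}$, and $t^{d+b}f(tx)\to f_\infty(x)$ as $t\to\infty$ for almost every $x$. If $d\ge2$, then for almost every $v$,
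$$
t^{d+b}f(tu,tv)\to f_0(v)\quad\text{as }(t,u)\to(\infty,0).
$$
Neither limit is zero almost everywhere.

(iii) For some $a>0$, $q(x)\le C(1+|u|)^{-a}$.

(iv) If $\lambda<1$, then $\mathbb E[DU\psi(D\eta_0'Z)]>0$.

Part (i) rules out perfect separation. Part (ii) holds for the multivariate Student law, and for a density proportional to $(1+\sum_jx_j)^{-d-b}$ on an orthant that the choice boundary cuts. It leaves the shape of the density free on any bounded set. The condition on $f_0$ says that some large covariate vectors have an index near zero, as when revenue and cost are both large and nearly offset. Independent heavy-tailed coordinates do not satisfy part (ii).

Part (iii) holds whenever $\mathbb P(|\varepsilon|>t\mid X)\le C(1+t)^{-a}$. The error may otherwise depend on the covariates in any way. Normal and logistic errors independent of $X_i$ satisfy the bound for every $a$. Part (iv) says that $U_i$ is positively correlated with the generalized residual of the fit that omits it. If $Z_i$ is an intercept, it reads $\operatorname{Cov}(U,Y)>0$.

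Some results need the bound in part (iii) to be attained.

**Assumption 2 (Exact Tails).**

(i) $t^aq(tx)\to q_\infty(x)$ for almost every $x$, and $c_\gamma:=\int_{|u|>1}q_\infty f_\infty\,dx>0$.

(ii) $\lambda\ne1$. If $\lambda>1$, the law of $Z$ given $X=x$ converges weakly to that of some $Z_\infty$ as $|x|\to\infty$.

Part (i) holds for an independent Student error with $a$ degrees of freedom. Part (ii) plays the role of the tail-stability condition in JLWX.

### 2.2. The Probability Limit

Let $(s_*,\eta_*)$ minimize $L(s,0,\eta)$, the expected loss along the true direction. When $p\gamma<1$ and $d\ge2$, put

$$
c_*=\mathbb E[DV\psi\{D(s_*U+\eta_*'Z)\}].
$$

The conditions of Ruud (1983) work by forcing $c_*=0$.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) If $p\gamma<1$, then $s_*>0$. If also $d=1$ or $p\lambda\ge1$, then $(\hat s,\hat w,\hat\eta)\to(s_*,0,\eta_*)$ almost surely.*

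*(b) If $d\ge2$ and $p\lambda<1$, then $\hat\theta\to_p0$ if and only if $c_*=0$.*

*(c) If $p\gamma\ge1$ and Assumption 2(i) holds, then $(\hat s,\hat w,\hat\eta)\to(0,0,\eta_0)$ almost surely.*

In part (c) the heavy-tailed covariates are in effect dropped. The coefficients on the controls converge to their omitted-variable values, although the researcher has included $X_i$.

**Example 1 (The threshold is sharp).** Let $Z=1$, let $(U,V)$ be spherical bivariate Student with $b$ degrees of freedom, and let $Y=I(U\ge\varepsilon)$ for an independent Student error with $a+b>p$. The function $\chi(u)=\mathbb E[D\psi\{D(s_*u+\eta_*)\}\mid U=u]$ has the sign of $F_\varepsilon(u)-G(s_*u+\eta_*)$, so it has a constant strict sign on some bounded interval $J$. Add $\epsilon vI(u\in J,|v|\le1)$ to the density, with $\epsilon>0$ small. The law of $(U,Y)$ and the tails are unchanged, and now $c_*=(2\epsilon/3)\int_J\chi\ne0$. The ratio is therefore inconsistent when $p\lambda<1$ and consistent when $p\lambda\ge1$.

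## 3. Rates and Limit Laws

### 3.1. One Dominating Covariate

When $p\gamma>1$, a small slope improves the fit for many observations and is costly for a few large reversals. For any $d$, the gain is measured by

$$
\mu(\eta)=
\begin{cases}
\mathbb E[DX\psi(D\eta'Z)], & \lambda<1,\\[4pt]
\displaystyle\int \operatorname{sgn}(u)\,x\,\mathbb E\psi\{|u|+\operatorname{sgn}(u)\eta'Z_\infty\}f_\infty(x)\,dx, & \lambda>1.
\end{cases}
$$

Write $\mu=\mu(\eta_0)$, so that $\mu_U>0$. The cost is measured by

$$
A=\sum_j|u_j|^{p-1}\operatorname{sgn}(u_j)\,x_j ,
$$

where the $x_j$ form a Poisson process with intensity $q_\infty f_\infty$. Its first coordinate $A_U$ has the positive stable law of $\sum_j(c_\gamma/\Gamma_j)^{p\gamma}$.

**Theorem 1.** *Suppose Assumption 1 holds with $d=1$. Write $\vartheta=(s,\eta')'$. When $p\gamma<1$, let $H$ be the Hessian of $L$ at $\vartheta_*=(s_*,\eta_*')'$.*

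*(a) If $p\gamma<1/2$, then $\sqrt n(\hat\vartheta-\vartheta_*)$ is asymptotically normal with mean zero and the usual sandwich variance.*

*(b) If $1/2<p\gamma<1$ and Assumption 2(i) holds, then*
$$
n^{1-p\gamma}(\hat\vartheta-\vartheta_*)\to_d-s_*^{p-1}H^{-1}e_1\,\mathcal S ,
$$
*where $e_1$ is the first unit vector and $\mathcal S$ is the stable limit, of index $1/(p\gamma)$, of $n^{-p\gamma}\sum_i(M_i^p-\mathbb EM^p)$.*

*(c) If $p\gamma>1$ and Assumption 2 holds, then*
$$
n^{(p\gamma-1)/(p-\kappa)}\,\hat s\to_d T:=(\mu_U/A_U)^{1/(p-\kappa)}. \tag{2}
$$

**Remark 1 (Likelihood weights).** Remark 1 of JLWX observes that the probit and logit information weights vanish at extreme values of the index. That calculation averages over outcomes generated by the fitted link. Under a heavy-tailed error, a large reversal contributes about $-s^{p-1}M_i^p$ to the score. In parts (b) and (c), the limit law comes entirely from the extreme reversals that their diagnostic examines.

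### 3.2. Multiple Covariates

Tilting the fitted direction changes the predicted outcome for large covariate vectors near the choice boundary. To describe the cost of a tilt, let $(u_j,v_j)$ be a Poisson process on $\mathbb R\times\mathbb R^{d-1}$ with intensity $f_0(v)$, independent of $A$, and set

$$
W(h)=\frac1p\sum_j\{|u_j|+\operatorname{sgn}(u_j)h'v_j\}_-^p .
$$

Point $j$ contributes when the hyperplane $u_j+h'v_j=0$ separates $h$ from the origin.

**Theorem 2.** *Suppose Assumption 1 holds, $d\ge2$, and $p\lambda>1$. Suppose one of the following cases obtains.*

*(a) $p\gamma<1$. In this case put $\Delta=s_*^{1-p}c_*$.*

*(b) $p\gamma>1$ and Assumption 2 holds. In this case put $\Delta=(A_U/\mu_U)\mu_V-A_V$.*

*Then, with $r$ as in (1),*
$$
n^r\hat\theta\to_d\theta_\infty:=\arg\min_h\{W(h)-h'\Delta\}.
$$
*Almost surely the minimizer is unique, and it is zero if and only if $\Delta=0$. In case (b), $\Delta\ne0$ almost surely and (2) continues to hold.*

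*If $d=2$, then*
$$
\theta_\infty=_d\operatorname{sgn}(\Delta)\,(|\Delta|/S)^{1/(p\lambda+p-1)}, \tag{3}
$$
*where $S$ is independent of $\Delta$ and positive stable, with*
$$
\mathbb Ee^{-yS}=\exp(-c_0y^{b/p}),\qquad c_0=\frac{p\{f_0(1)+f_0(-1)\}\,\Gamma(1-b/p)}{b\{p+(p-1)b\}} .
$$

In case (a), the rate is exact precisely when $c_*\neq0$, which is the condition that causes inconsistency under lighter tails. The exponent is $(2\lambda-1)/(2\lambda+1)$ for probit and $1-1/\lambda$ for logit. By (3), with two covariates the limiting error has the sign of $c_*$. It is the classical misspecification bias, held down by a few large observations near the boundary.

In case (b), Proposition 1 says only that the ratios have the form $0/0$. The theorem shows that they remain consistent. The conclusion concerns the coefficients on $X_i$ alone, and does not extend to those on the controls.

| | Probit | Logit |
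|---|---|---|
| Root-$n$ normal limit ($d=1$) | $\gamma<1/4$ | $\gamma<1/2$ |
| Stable limit ($d=1$) | $1/4<\gamma<1/2$ | $1/2<\gamma<1$ |
| Slopes tend to zero | $\gamma\ge1/2$ | $\gamma\ge1$ |
| Ratios inconsistent unless $c_*=0$ | $\lambda<1/2$ | $\lambda<1$ |
| Ratios consistent ($p\gamma\neq1$) | $\lambda>1/2$ | $\lambda>1$ |
| Ratios faster than root-$n$ ($p\gamma<1$) | $\lambda>3/2$ | $\lambda>2$ |

*Table 1: The regime map. Each row is subject to the assumptions of the corresponding result.*

## 4. Inference

Let $d=1$. Let $\hat H$ be the Hessian of $L_n$ and $\hat J$ the sum of outer products of the scores, both evaluated at the estimate. The conventional and robust statistics for a zero slope are

$$
t_H=\hat s/(\hat H^{-1})_{11}^{1/2},\qquad t_R=\hat s/(\hat H^{-1}\hat J\hat H^{-1})_{11}^{1/2}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $d=1$, and $p\gamma>1$. Then $t_H\to_p\infty$, whereas*
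$$
t_R\to_d(p-\kappa)\,\frac{\sum_j\Gamma_j^{-p\gamma}}{\big(\sum_j\Gamma_j^{-2p\gamma}\big)^{1/2}} .
$$
*With $\alpha=1/(p\gamma)$ and $0<y\le1$,*
$$
\liminf_{n\to\infty}\mathbb P\{|t_R|<(p-\kappa)(1+y)\}\ge\frac{\sin\pi\alpha}{\pi\alpha}\,y^\alpha. \tag{4}
$$

For a given link, the limit depends only on $(\lambda,\gamma)$. It does not involve the scale of the error, and so it is the same whether the covariate predicts the outcome weakly or almost perfectly. Whenever $p-\kappa$ is below the critical value, the robust test is inconsistent.

## 5. Empirical Example

JLWX relate patenting to lagged value added, with bounded controls. For 2015 they report Hill estimates of $0.854$ among all firms and $0.786$ among firms that do not patent. We have not reanalyzed their data. The following figures take these estimates as the true $\lambda$ and $\gamma$ and maintain Assumptions 1 and 2.

For a probit in the level of value added, $2\gamma=1.572>1$. The slope tends to zero at the rate $n^{-0.572}$. The ownership and policy coefficients converge to those of a probit that ignores firm size. Since $p-\kappa=1$, inequality (4) with $y=0.96$ shows that the robust 5% test finds size insignificant with limiting probability at least $0.44$.

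For logit, $1/2<\gamma<1$. The slope has a positive limit, but its error is of order $n^{-0.214}$ and is not asymptotically normal. The two links, which the null hypothesis of JLWX treats alike, thus behave very differently at the estimated alternative.

## 6. Conclusion

Under the tail conditions of this paper, the two indices behind the JLWX diagnostic also govern probit and logit. The covariate index determines whether coefficient ratios survive a wrong link, and the conditional index determines whether the scale does. We have not derived rates on the boundaries between regimes, allowed unbounded controls, or constructed confidence sets from Theorem 2.

## References

Chang, Y., Park, J. Y., and Yan, G. (2025). Slope consistency of quasi-maximum likelihood estimator for binary choice models. arXiv:2505.02327.

Croux, C., Flandre, C., and Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statistics & Probability Letters*, 60, 377–386.

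Davis, R. A., Knight, K., and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications*, 40, 145–180.

Egger, P. H., Ji, T., and Wang, Y. (2026). The log of gravity under heavy tails: Why standard inference fails and how to fix it. arXiv:2609.18750.

Ji, T., Liu, L., Wang, Y., and Xing, J. (2026). A simple and powerful diagnostic test for binary choice models. arXiv:2603.27881.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2021–2042.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics*, 17, 1009–1052.

Liu, L. and Wang, Y. (2025). Binary outcome models with extreme covariates: Estimation and prediction. arXiv:2502.16041.

Logan, B. F., Mallows, C. L., Rice, S. O., and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Annals of Probability*, 1, 788–809.

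Park, J. Y. and Phillips, P. C. B. (2000). Nonstationary binary choice. *Econometrica*, 68, 1249–1280.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25, 855–900.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Ruud, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, 51, 225–228.

Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. *Journal of Econometrics*, 32, 157–187.

Sasaki, Y. and Wang, Y. (2023). Diagnostic testing of finite moment conditions for the consistency and root-N asymptotic normality of the GMM and M estimators. *Journal of Business & Economic Statistics*, 41, 339–348.

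White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, 50, 1–25.

## Appendix: Proofs

Assumption 1 is maintained. We rely on two standard tools.

**(P)** Let $\zeta_{n1},\dots,\zeta_{nn}$ be i.i.d. vectors, and let $\int\min(1,|\zeta|)d\nu<\infty$. Suppose $n\mathbb E(e^{\mathrm iy'\zeta_{n1}}-1)\to\int(e^{\mathrm iy'\zeta}-1)d\nu$ for every $y$. Then $\sum_i\zeta_{ni}\to_d\sum_j\zeta(x_j)$, where the $x_j$ are Poisson with mean measure $\nu$. This follows from Campbell's formula and Lévy's continuity theorem.

**(C)** Suppose finite convex random functions on a Euclidean space converge in their finite-dimensional distributions to a finite limit, jointly with a random vector. Then they are bounded and Lipschitz on compact sets with $O_p(1)$ constants, and they converge in distribution in the topology of locally uniform convergence. If the limit has a unique minimizer almost surely, the minimizers converge jointly as well (Rockafellar, 1970, Section 10; Davis et al., 1992).

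Put $\psi_\infty(\tau)=|\tau|^{p-1}I(\tau<0)$ and $R(\tau,z)=\psi(\tau+z)-\psi_\infty(\tau)$. Both links have $0<\ell''\le1$, and for bounded $z$,

$$
|R(\tau,z)|\le C\{e^{-|\tau|}+(p-1)I(\tau<0)\}, \tag{5}
$$
$$
|\ell''(\tau+z)-(p-1)I(\tau<0)|\le C\{e^{-|\tau|}+(p-1)I(\tau<0)(1+\tau^2)^{-1}\}. \tag{6}
$$

For logit these follow from $\psi(t)=1/(1+e^t)$. For probit they follow from $\ell''(t)=\psi(t)\{\psi(t)+t\}$ and the Mills expansion $\psi(t)=|t|+|t|^{-1}+O(|t|^{-3})$ as $t\to-\infty$.

The limits $f_\infty$ and $f_0$ are homogeneous of degree $-d-b$, and $q_\infty$ is homogeneous of degree $-a$.

The *regular case* means $p\gamma<1$, and there we set $s_n=1$. The *collapse case* means $p\gamma>1$ together with Assumption 2, and there we set $s_n=n^{-(p\gamma-1)/(p-\kappa)}$. In both cases define

$$
N_n=ns_n^\kappa=s_n^p\,n^{\max(1,p\gamma)}.
$$

In the collapse case $N_n=n^{p(1-\kappa\gamma)/(p-\kappa)}$ is a positive power of $n$ and is $o(n)$. When $p\lambda>1$, set $r_n=n^{-r}$ and $v_n=(nr_n)^\lambda$. Since $0<r<1$, we have $r_n\to0$ and $v_n\to\infty$, and (1) gives

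$$
(s_nr_nv_n)^p=N_nr_n. \tag{7}
$$

"Locally uniformly" refers to compact sets of $(t,h,\eta)$ with $t>0$. Five lemmas precede the main proofs. Lemma 4 uses Proposition 1(a), whose proof needs only Lemma 1.

**Lemma 1.**

*(a) $\mathbb P(|U|>t)\asymp t^{-b}$ and $\mathbb P(M>t)\le Ct^{-1/\gamma}$. Under Assumption 2(i), $\mathbb P(M>t)\sim c_\gamma t^{-1/\gamma}$.*

*(b) For $j=1,2$ and $\epsilon>0$, $\sum_iB_i|X_i|^j=O_p(n^{\max\{1,\,j\gamma,\,j/(1+b)\}+\epsilon})$.*

*(c) $\mathbb E|X|e^{-t|U|}<\infty$ for $t>0$. If $p\gamma<1$, then $\mathbb EB|X|(1+|U|)^{p-1}<\infty$.*

*Proof.* For (a), rescale $x$ by $t$ and apply dominated convergence on $\{|u|>1\}$, with envelope $C|x|^{-d-b}$.

For $k<1+b$ we have $\int(1+|x|)^{k-d-b}dv\le C(1+|u|)^{k-1-b}$. Taking $k=1$ gives (c). The same bound gives $\mathbb EB|X|^k<\infty$ for $0<k<\sigma:=\min(1+b,a+b)$. If $j<\sigma$, part (b) is Markov's inequality. Otherwise use $\sum B_i|X_i|^j\le(\sum B_i|X_i|^k)^{j/k}$ with $k$ just below $\sigma$. $\square$

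Define

$$
A_n=n^{-p\gamma}\sum_iB_i|U_i|^{p-1}\operatorname{sgn}(U_i)X_i,\qquad
W_n(h)=\frac{1}{p(r_nv_n)^p}\sum_i\{|U_i|+r_n\operatorname{sgn}(U_i)h'V_i\}_-^p .
$$

**Lemma 2.**

*(a) In the collapse case, $A_n\to_dA$.*

*(b) Under the conditions of Theorem 2, $W_n\to_dW$ in finite-dimensional distributions. In the collapse case the convergence is joint with (a), and the limits are independent.*

*(c) Under the same conditions, almost surely $W$ is finite and strictly convex, $W(h)/|h|\to\infty$ as $|h|\to\infty$, and $\partial W(0)=\{0\}$.*

*Proof. Part (a).* With $t=n^\gamma$, the reversals $X_i/t$ have intensity $t^aq(tx)\,t^{d+b}f(tx)$. This converges almost everywhere to $q_\infty f_\infty$ and is at most $C|u|^{-a}|x|^{-d-b}$. Because $a+b<p$, polar coordinates give

$$
\int\min(1,|u|^{p-1}|x|)\,|u|^{-a}|x|^{-d-b}dx=C\int_{|\omega|=1}|\omega_1|^{(p-1)(a+b)/p-a}d\omega. \tag{8}
$$

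The exponent is $-a$ for $p=1$ and $(b-a)/2$ for $p=2$. In each case it exceeds $-1$, so (8) is finite. Dominated convergence and (P) give the claim.

*Part (b).* The points $(U_i/(r_nv_n),V_i/v_n)$ have intensity $v_n^{d+b}f(v_nr_nu,v_nv)$. This converges almost everywhere to $f_0(v)$ and is at most $C|v|^{-d-b}$. For finitely many $h$, the summands are bounded by $C|v|^pI(|u|\le C|v|)$. Since $0<b<p$,

$$
\int\min(1,|v|^p)\,|v|^{1-d-b}dv<\infty ,
$$

and (P) applies again.

For joint convergence, use the identity

$$
e^{\mathrm i(y_1+y_2)}-1=(e^{\mathrm iy_1}-1)+(e^{\mathrm iy_2}-1)+(e^{\mathrm iy_1}-1)(e^{\mathrm iy_2}-1).
$$

A summand of $W_n$ vanishes unless $|U_i|\le Cr_n|V_i|$. Hence $n$ times the expected product term is bounded by a multiple of the integral (8) restricted to $\{|u|\le Cr_n|v|\}$, which tends to zero.

*Part (c).* The sum is finite at all rational $h$, and hence everywhere by convexity. The expected number of hyperplanes separating two balls with centers $h_1,h_2$ and radius $\epsilon$ is

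$$
\int\{|(h_1-h_2)'v|-2\epsilon|v|\}_+f_0(v)\,dv .
$$

By homogeneity this is infinite whenever it is positive. Any two distinct points lie in a pair of rational balls for which it is positive. Thus almost surely every two distinct points are strictly separated by some hyperplane. The corresponding summand is not affine on the segment joining them, so $W$ is strictly convex.

For a unit vector $h_0$, choose $\epsilon>0$ and a bounded set $E$ with $\int_Ef_0>0$ and $|h_0'v|\ge2\epsilon$ on $E$. Infinitely many points have $v_j\in E$ and $u_jh_0'v_j<0$. For $h$ near $h_0$, each contributes at least $(\rho\epsilon-|u_j|)_+^p/p$ to $W(\rho h)$. A finite cover of the unit sphere gives $W(h)/|h|\to\infty$.

Finally, each summand of $W(\epsilon h)/\epsilon$ decreases to zero as $\epsilon\downarrow0$. All directional derivatives at zero therefore vanish. $\square$

The normalized score along the true direction is

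$$
\Psi_n(t,\eta)=\frac{s_n}{N_n}\sum_iD_iX_i\,\psi\{D_i(s_ntU_i+\eta'Z_i)\}.
$$

**Lemma 3.** *Locally uniformly, $\Psi_n(t,\eta)=\mathbb E[DX\psi\{D(tU+\eta'Z)\}]+o_p(1)$ in the regular case, and*
$$
\Psi_n(t,\eta)=t^{\kappa-1}\mu(\eta)-t^{p-1}A_n+o_p(1)
$$
*in the collapse case. The leading terms are continuous in $(t,\eta)$.*

*Proof.* In the regular case, (5) and Lemma 1(c) give an integrable envelope, and the uniform law of large numbers applies. In the collapse case write $\psi=\psi_\infty+R$. The first part contributes exactly $-t^{p-1}A_n$, so it remains to treat $R$.

If $\lambda<1$, then $p=2$, $s_n/N_n=1/n$, and $\mathbb E|X|<\infty$. For probit, $|R(\tau,z)-\psi(z)|\le C\min(1,|\tau|)$. Since $\mathbb E|X|\min(1,s_n|U|)\to0$, the contribution of $R$ converges locally uniformly to $\mu(\eta)$.

If $\lambda>1$, we use the following law of large numbers. Let $\vartheta$ range over a compact set, and let $|\varphi_\vartheta(x,z)|\le\bar\varphi(x)$ with $\int\bar\varphi(x)|x|^{-d-b}dx<\infty$. Suppose $\varphi$ is bounded and Lipschitz in $(\vartheta,z)$, uniformly over each annulus $1/K\le|x|\le K$. Then, uniformly in $\vartheta$,

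$$
\frac1{N_n}\sum_i\varphi_\vartheta(s_nD_iX_i,D_iZ_i)\to_p\int\mathbb E\varphi_\vartheta\{\operatorname{sgn}(u)x,\operatorname{sgn}(u)Z_\infty\}f_\infty(x)\,dx. \tag{9}
$$

To see this, note that the points $s_nX_i$ have intensity $N_nf_n$, where $f_n(x)=s_n^{-d-b}f(x/s_n)\le C|x|^{-d-b}$. The expected envelope outside the annulus is therefore small for large $K$, uniformly in $n$. On the annulus the mean converges by dominated convergence, because $f_n\to f_\infty$, $q(x/s_n)\to0$ for $u\ne0$, and Assumption 2(ii) holds. The variance there is $O(1/N_n)$, and the Lipschitz constant in $\vartheta$ is $O_p(1)$. This proves (9).

Apply (9) to $xR(tu,\eta'z)$ for logit and to $xR(tu,\eta'z)I(u>0)$ for probit. For $t\ge t_0$ an envelope is $C|x|e^{-t_0|u|}$, which is admissible because $0<b<1$. By homogeneity the limit is $t^{b-1}\mu(\eta)$.

The omitted probit terms total at most $C(s_n/N_n)\sum B_i|X_i|$. Here $N_n/s_n=ns_n^{b-1}=N_n^{1/2}n^\gamma$ exceeds both $n$ and $n^\gamma$ by a positive power of $n$. These terms are therefore $o_p(1)$ by Lemma 1(b). Continuity of the leading terms follows from the same envelopes. $\square$

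In the regular case set $(T_n,\bar\eta)=(s_*,\eta_*)$ and $T=s_*$. In the collapse case set $T_n=(\mu_U/A_{n,U})^{1/(p-\kappa)}$ and $\bar\eta=\eta_0$. In both cases $T_n\to_dT\in(0,\infty)$.

**Lemma 4.** *In either case, let $\tilde L_n(t,\eta)$ be strictly convex with probability tending to one. Suppose $\tilde L_n(t,\eta)=L_n(s_nt,0,\eta)+o_p(N_n)$ locally uniformly. Then with probability tending to one $\tilde L_n$ has a minimizer, and it equals $(T_n,\bar\eta)+o_p(1)$.*

*Proof.* Let $(\tilde t,\tilde\eta)$ minimize over the box $[1/K,K]\times\{|\eta-\bar\eta|\le1\}$. An interior minimizer is the global one, so it suffices to locate $(\tilde t,\tilde\eta)$ for large $K$.

In the regular case, $\tilde L_n/n\to_pL(t,0,\eta)$ uniformly on the box, by the law of large numbers and convexity. The limit has the unique minimizer $(s_*,\eta_*)$, with $s_*>0$.

In the collapse case, $\partial_tL_n(s_nt,0,\eta)=-N_n\Psi_{n,U}(t,\eta)$. Integrating Lemma 3 from $1$ to $t$ gives

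$$
\tilde L_n(t,\eta)=L_n(s_n,0,\eta)+N_n\Big\{A_{n,U}\frac{t^p-1}{p}-\mu_U(\eta)\frac{t^\kappa-1}{\kappa}+o_p(1)\Big\}. \tag{10}
$$

For bounded $z$ we have $|\ell(\tau+z)-\ell(z)|\le C\{\min(1,|\tau|)+\tau_-^p\}$. Lemmas 1(a) and 2(a), with $b\neq1$, give

$$
\sum_i\{\min(1,s_n|U_i|)+(s_nM_i)^p\}=O_p(N_n). \tag{11}
$$

Since $N_n=o(n)$, it follows that $\tilde L_n/n\to_pL(0,0,\eta)$ uniformly on the box. Hence $\tilde\eta\to_p\eta_0$.

Holding $\eta=\tilde\eta$ in (10), we see that $\tilde t$ minimizes $A_{n,U}t^p/p-\mu_Ut^\kappa/\kappa+o_p(1)$. On the event $2/K\le T_n\le K/2$, the leading term has a uniformly well separated minimum at $T_n$. The probability of this event is arbitrarily close to one for large $K$ and $n$. $\square$

**Lemma 5.** *Under the conditions of Theorem 2, locally uniformly,*
$$
Q_n(t,h,\eta):=\frac{L_n(s_nt,s_nr_nh,\eta)-L_n(s_nt,0,\eta)}{N_nr_n}=t^pW_n(h/t)-h'\Psi_{n,V}(t,\eta)+o_p(1).
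$$

*Proof.* For $\tau\ne0$ put $\omega=\{|\tau|+\operatorname{sgn}(\tau)y\}_-$ and

$$
\mathcal E=\ell(\tau+y+z)-\ell(\tau+z)+y\psi(\tau+z)=-\int_0^y\{\psi(\tau+x+z)-\psi(\tau+z)\}dx.
$$

We claim that for bounded $z$,

$$
\Big|\mathcal E-\frac{\omega^p}{p}\Big|\le C\min(1,|y|)\big\{|y|e^{-|\tau|/2}+I(|\tau|\le2|y|)\big\}+C(p-1)\big\{\omega+y^2I(\tau<0)\big\}. \tag{12}
$$

If $p=2$ and $\tau<0$, both $\mathcal E$ and $\omega^2/2$ lie in $[0,y^2/2]$, and (12) holds. Otherwise there are two possibilities.

- If $|\tau|>2|y|$, then $\omega=0$. By (6), the integral of $\ell''$ over the segment is at most $C\min(1,|y|)e^{-|\tau|/2}$, and $\mathcal E$ is at most $|y|$ times this.
- If $|\tau|\le2|y|$, write $\psi=\psi_\infty+R$. The first part contributes exactly $\omega^p/p$. By (5), the second contributes at most $C\{\min(1,|y|)+(p-1)\omega+|y|e^{-|\tau|}\}$ in absolute value. This is bounded by the right side of (12), both for $|y|\le1$ and for $|y|>1$.

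Now take $\tau_i=s_ntD_iU_i$, $y_i=s_nr_nD_ih'V_i$, and $z_i=D_i\eta'Z_i$. By (7),

$$
\sum_i\omega_i^p/p=N_nr_n\,t^pW_n(h/t),\qquad\sum_iy_i\psi(\tau_i+z_i)=N_nr_n\,h'\Psi_{n,V}(t,\eta).
$$

It remains to show that the right side of (12) sums to $o_p(N_nr_n)$, uniformly over $t\ge t_0$ and bounded $(t,h)$.

The supremum of its first term is at most

$$
C\min(1,s_nr_n|V_i|)\big\{s_nr_n|V_i|e^{-s_nt_0|U_i|/2}+I(|U_i|\le Cr_n|V_i|)\big\}.
$$

The expression in braces has integral at most $Cr_n|v|$ over $u$, and $f(u,v)\le C(1+|v|)^{-d-b}$. The expected sum is therefore at most

$$
Cnr_n\int_0^\infty\min(1,s_nr_n\rho)(1+\rho)^{-1-b}d\rho\le Cnr_n(s_nr_n)^\kappa\log n=o(N_nr_n).
$$

The remaining terms occur only for $p=2$. For any $\epsilon>0$,

$$
\omega\le\epsilon\omega^2+C_\epsilon\min(1,|y|)I(|\tau|\le2|y|).
$$

By Lemma 2(b) and (C), $\sum\omega_i^2=O_p(N_nr_n)$ locally uniformly. Since $\epsilon$ is arbitrary, $\sum\omega_i=o_p(N_nr_n)$.

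Finally, (7) gives $\sum y_i^2I(\tau_i<0)\le CN_nr_nv_n^{-2}\sum B_i|X_i|^2$, and

$$
v_n^2=n^{2\{1+\max(1,2\gamma)\}/(2+b)}.
$$

This exponent exceeds $1$ because $b<2$. It exceeds $2/(1+b)$ because $b>0$, and it exceeds $2\gamma$ because $b\gamma<1$. Lemma 1(b) completes the proof. $\square$

*Proof of Proposition 1.* The function $L$ is convex, finite at zero, and lower semicontinuous by Fatou's lemma. By Assumption 1(i), it is strictly convex on its domain and diverges along every ray. It therefore has a unique minimizer, and so do its restrictions to $w=0$ and to $(s,w)=0$.

The loss is nonnegative and continuous. Taking infima over small balls and using a finite cover gives $\liminf_n\inf_KL_n/n\ge\inf_KL$ almost surely, for any compact $K$. Take $K$ to be a small sphere around the minimizer. Convexity then shows that the estimator eventually exists and converges to that minimizer. Also, $L(s,w,\eta)$ is finite if and only if $\mathbb E\{D(sU+w'V)\}_-^p<\infty$.

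We next show that $L=\infty$ whenever $w\neq0$ and $p\lambda\ge1$. Choose $\epsilon>0$ and a bounded set $E$ with $\int_Ef_0>0$ and $|w'v|\ge2\epsilon$ on $E$. Put

$$
\Omega_\iota=\{(u,v):v\in E,\ \iota<|u|<2\iota,\ u\,w'v<0\}.
$$

By Fatou's lemma, $\liminf t^b\,\mathbb P(X\in t\Omega_\iota)/\iota\ge\int_Ef_0$ as $(t,\iota)\to(\infty,0)$. We can thus fix $\iota$ with $2\iota|s|\le\epsilon$ and $\liminf_{t\to\infty}t^b\,\mathbb P(X\in t\Omega_\iota)>0$. On $t\Omega_\iota$, $q$ tends to zero uniformly, and every observation that is not a reversal has $D(sU+w'V)\le-\epsilon t$. The $p$th moment is infinite because $p\ge b$.

*Part (a).* Here $\mathbb EM^p<\infty$. By monotone convergence of difference quotients, the right derivative of $L(s,0,\eta_0)$ at $s=0$ is $-\mathbb E[DU\psi(D\eta_0'Z)]$. If $\lambda<1$, this is negative by Assumption 1(iv). If $\lambda\ge1$, it is $-\infty$, because $\mathbb E|U|=\infty$ and $\mathbb EM<\infty$. Some $s>0$ therefore improves on every point with $s=0$, and convexity forces $s_*>0$. The limit follows from the preceding paragraph.

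*Part (b).* Now $\mathbb E|X|^p<\infty$, so $L$ is finite and differentiable. Its gradient at $(s_*,0,\eta_*)$ is $(0,-c_*,0)$. If $c_*=0$, this point is the limit and $\hat\theta\to0$. Otherwise the limit has $w\ne0$, and $\hat\theta$ stays away from zero.

*Part (c).* Since $p\lambda>p\gamma\ge1$, a finite loss requires $w=0$. By Lemma 1(a), both $\mathbb E(DU)_-^p$ and $\mathbb E(DU)_+^p$ are infinite, so it also requires $s=0$. $\square$

*Proof of Theorem 1. Parts (a) and (b).* Let $g_i=D_i(U_i,Z_i')'\psi\{D_i(s_*U_i+\eta_*'Z_i)\}$. Since $s_*>0$, Lemma 1(c) permits differentiation under the expectation, and $\mathbb Eg_i=0$.

Near $\vartheta_*$, (6) bounds the individual Hessians by $C\{1+(p-1)M_i^2\}$, which is integrable. The matrix $H$ is positive definite by Assumption 1(i). Consistency and the uniform law of large numbers give

$$
\hat\vartheta-\vartheta_*=\{H+o_p(1)\}^{-1}n^{-1}\sum_ig_i .
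$$

By (5), $g_i=-s_*^{p-1}M_i^pe_1+g_i^\circ$, where $|g_i^\circ|\le C\{1+(p-1)M_i\}$ is square integrable. If $p\gamma<1/2$, so is $M_i^p$, and the central limit theorem gives (a). In (b), $M_i^p$ has a power tail of index $1/(p\gamma)\in(1,2)$. The stable limit theorem applies to its sum, and the centered sum of the $g_i^\circ$ is $O_p(\sqrt n)=o_p(n^{p\gamma})$.

*Part (c).* Apply Lemma 4 with $\tilde L_n(t,\eta)=L_n(s_nt,0,\eta)$, and then Lemma 2(a). $\square$

*Proof of Theorem 2.* Define the profile criterion

$$
P_n(h)=\frac{\inf_{t,\eta}L_n(s_nt,s_nr_nh,\eta)-\inf_{t,\eta}L_n(s_nt,0,\eta)}{N_nr_n}.
$$

It is finite and convex, and it is minimized at $\hat h=\hat w/(s_nr_n)$.

By Lemmas 2, 3, and 5, $Q_n=O_p(1)$ locally uniformly. Since $r_n\to0$, Lemma 4 applies for each fixed $h$. The inner minimizer thus satisfies $(t_h,\eta_h)=(T_n,\bar\eta)+o_p(1)$. Optimality at $h$ and at $0$ gives

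$$
Q_n(t_h,h,\eta_h)\le P_n(h)\le Q_n(t_0,h,\eta_0'),
$$

where $(t_0,\eta_0')$ denotes the inner minimizer at $h=0$. Lemmas 3 and 5 and the Lipschitz bound in (C) now yield

$$
P_n(h)=T_n^pW_n(h/T_n)-h'\Psi_{n,V}(T_n,\bar\eta)+o_p(1).
$$

Moreover $T_n^{1-p}\Psi_{n,V}(T_n,\bar\eta)\to_d\Delta$. In case (b) this uses $T_n^{\kappa-p}=A_{n,U}/\mu_U$. Hence, in finite-dimensional distributions and jointly with $T_n$,

$$
P_n(h)\to_dT^p\{W(h/T)-(h/T)'\Delta\}.
$$

By Lemma 2(c), the limit has the unique minimizer $T\theta_\infty$, and $\theta_\infty=0$ exactly when $\Delta=0$. By (C), $(\hat h,T_n)\to_d(T\theta_\infty,T)$.

In particular $\hat h=O_p(1)$. Lemma 4 therefore applies to $L_n(s_nt,\hat w,\eta)$ and gives $\hat s/s_n=T_n+o_p(1)$. This proves (2) in case (b), and in both cases $n^r\hat\theta=\hat h/(\hat s/s_n)\to_d\theta_\infty$.

In case (b), the first coordinate of $\Delta$ is the Poisson sum of $|u|^{p-1}\operatorname{sgn}(u)(u\mu_{V,1}/\mu_U-v_1)$. This function is homogeneous of degree $p$ and nonzero almost everywhere. The sum is thus stable with a nonzero Lévy measure, and it has no atom at zero.

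Finally let $d=2$ and $h>0$. The points that contribute to $W(h)$ have $u_jv_j<0$ and $|u_j|<h|v_j|$. On that region $(|u_j|,|v_j|)$ has intensity $g_0v^{-2-b}$, where $g_0=f_0(1)+f_0(-1)$. The derivative $W'(h)$ is the sum of $|v_j|(h|v_j|-|u_j|)^{p-1}$ over these points. Campbell's formula gives

$$
-\log\mathbb Ee^{-yW'(h)}=g_0h\int_0^1\!\!\int_0^\infty\big(1-e^{-y(hx)^{p-1}v^p}\big)v^{-1-b}\,dv\,dx=c_0\big(yh^{p\lambda+p-1}\big)^{b/p}.
$$

Thus $W'(h)=_dh^{p\lambda+p-1}S$. Given $\Delta>0$, we have $\theta_\infty\le h$ if and only if $W'(h)\ge\Delta$, which gives (3). The case $\Delta<0$ is symmetric. $\square$

*Proof of Theorem 3.* Put $\tau_i=\hat sD_iU_i$, and let $\psi_i$ and $\ell_i''$ be evaluated at $\tau_i+D_i\hat\eta'Z_i$. Define

$$
H_{11}=\sum\tau_i^2\ell_i'',\qquad H_{12}=\sum\tau_i\ell_i''D_iZ_i',\qquad H_{22}=\sum\ell_i''Z_iZ_i',
$$

and $H_{11\cdot2}=H_{11}-H_{12}H_{22}^{-1}H_{12}'$. Block inversion gives

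$$
t_H^2=H_{11\cdot2},\qquad t_R=\frac{H_{11\cdot2}}{\big\{\sum\psi_i^2(\tau_i-H_{12}H_{22}^{-1}D_iZ_i)^2\big\}^{1/2}} .
$$

We have $\hat s/s_n=T_n+o_p(1)$, so (11) holds with $\hat s$ in place of $s_n$. Together with (5) and (6), it gives $H_{12}=O_p(N_n)$ and $\sum\psi_i^2=O_p(n)$. Since $\ell''$ is bounded and continuous, $H_{22}/n$ converges to $\mathbb E\ell''(D\eta_0'Z)ZZ'$, which is positive definite. The terms involving $H_{12}$ therefore change the numerator by $O_p(N_n^2/n)$ and the denominator by $O_p(N_n/\sqrt n)$. Both changes are $o_p(N_n)$.

By (5), $|\tau_i\psi_i+(\tau_i)_-^p|\le C\{\min(1,|\tau_i|)+(p-1)(\tau_i)_-\}$. The squares of these bounds sum to $O_p(N_n)$. The denominator is thus $\hat s^p(\sum M_i^{2p})^{1/2}+o_p(N_n)$.

For the numerator, write

$$
H_{11}=(p-1)\sum(\tau_i)_-^2+\sum\tau_i^2\{\ell_i''-(p-1)I(\tau_i<0)\}.
$$

By (6), the terms of the last sum are at most $C\min(1,\tau_i^2)$ in absolute value. If $\lambda<1$, that sum is $o_p(ns_n)=o_p(N_n)$, because $\mathbb E|U|<\infty$. If $\lambda>1$, (9) shows that it equals $N_n$ times

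$$
T_n^b\int u^2\,\mathbb E\ell''\{|u|+\operatorname{sgn}(u)\eta_0'Z_\infty\}f_\infty(u)\,du+o_p(1).
$$

Since $f_\infty(u)=f_\infty(\pm1)|u|^{-1-b}$, integration by parts shows that the integral is $(1-b)\mu_U$. Using $T_n^\kappa\mu_U=T_n^pA_{n,U}$, we obtain in both cases

$$
H_{11\cdot2}=(p-\kappa)N_nT_n^pA_{n,U}+o_p(N_n)=(p-\kappa)\hat s^p\sum M_i^p+o_p(N_n).
$$

Hence $t_H\to_p\infty$ and $t_R=(p-\kappa)\sum M_i^p/(\sum M_i^{2p})^{1/2}+o_p(1)$. The argument of Lemma 2(a), applied to the pair $(|u|^p,|u|^{2p})$, gives the stated limit.

For (4), put $P_j=\Gamma_j^{-1/\alpha}/\sum_i\Gamma_i^{-1/\alpha}$. The limit equals $(p-\kappa)(\sum P_j^2)^{-1/2}$, which is at most $(p-\kappa)/P_1$. The $P_j$ have the Poisson–Dirichlet$(\alpha,0)$ law, whose mean measure on $(0,1)$ has density $x^{-\alpha-1}(1-x)^{\alpha-1}\sin(\pi\alpha)/\pi$ (Pitman and Yor, 1997). At most one $P_j$ exceeds $1/2$, so for $0<y\le1$,

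$$
\mathbb P\Big(P_1>\frac1{1+y}\Big)=\frac{\sin\pi\alpha}{\pi}\int_{1/(1+y)}^1x^{-\alpha-1}(1-x)^{\alpha-1}dx=\frac{\sin\pi\alpha}{\pi\alpha}\,y^\alpha .
$$

The portmanteau theorem gives (4). $\square$
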